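# The Price of Long-Term Truthfulness in Online Cloudlet Switching

Claude

*Autonomous unpublished manuscript*

**Abstract**—An operator that switches cloudlets on and off online needs to remember past bids, and a tenant that bids in every slot can exploit this memory. We determine what the conflict costs. Call a mechanism $\eta$-truthful if no sequence of false bids saves a tenant more than $\eta$ times the optimal social cost. We first consider one tenant with unrestricted private penalties, one cloudlet with a start-up cost, and a free fallback. We allow randomization and arbitrary payments, and measure the social-cost ratio with no additive constant. As $\eta\to0$ and the horizon $T\to\infty$, the best ratio is $R^{1+o(1)}$, where $R$ solves $\eta\ln R=1-(R/T)^\eta$. For exact truthfulness it is $T^{1/2+o(1)}$. For $0<\eta\le1/(e-1)$ we also find the best horizon-independent ratio exactly; it grows as $(2+o(1))\eta e^{1/\eta-2}$. Finally, given exact one-slot optimization, we attain ratio $O(\eta e^{1/\eta})$ in the full EdgeDR model. The constant depends only on the number of cloudlets and the ratio of idle fuel cost to maintenance cost.

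**Index Terms**—Edge demand response, switching cost, online mechanism, approximate truthfulness, lower bound

## 1 Introduction

In edge demand response, an operator saves energy by shutting down cloudlets and compensates tenants for the degraded service. Restarting a cloudlet is expensive, and only the tenants know what degradation costs them. EdgeDR, by Chen, Jiao, Liu, and Wang [1], addresses both difficulties by running an auction in each slot inside an online switching algorithm. Its authors ask what the best competitive ratio for this problem is.

The long-term incentive argument in [1, Sec. 4.2] goes slot by slot and takes the set of active cloudlets as given. That set, however, is computed from the bids, and the same tenants return in every slot. We therefore ask for the best ratio when a lie may span the whole horizon. We study the social-cost form of the objective. The ratio in [1, Theorem 4] concerns the welfare form, which has the same optimal solutions but different ratios.

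Known results give no hint of a difficulty. With one costly cloudlet the problem is ski rental, whose optimal ratio is $e/(e-1)$ [2]. If each bidder appears only once, posted prices give a constant ratio for task systems with a constant number of states [3]. Offline, the VCG mechanism is truthful and optimal.

Two observations drive our results. First, a tenant whose penalties come in a late burst can report that they built up gradually. She then obtains the service that the mechanism offers only after a long history. Second, an exponentially growing bid sequence is an exact linear combination of the prefixes of a slower one. Since an online mechanism treats a sequence and its prefixes alike, these lies can be chained across all time scales.

Our contributions are as follows. The first two concern the *basic system*: one tenant, one costly cloudlet, a free fallback, and no other costs.

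We determine the optimal ratio for all horizons, up to a factor $1+o(1)$ in the exponent as $\eta\to0$ and $T\to\infty$ (Theorems 1 and 4). For example, it is $T^{1/2+o(1)}$ for $\eta=0$ and $T^{0.4328\ldots+o(1)}$ for $\eta=1/\ln T$. The matching mechanism in the intermediate range is a two-part tariff that is settled retroactively.

We determine exactly the best ratio that holds for all horizons, for each $0<\eta\le1/(e-1)$ (Theorems 2 and 3). A mechanism with ratio $2$ must allow a gain from lying of more than $41\%$ of the optimal social cost. Limiting the gain to $5\%$ forces a ratio above six million.

We show that the basic system is the worst case as far as $\eta$ is concerned (Theorem 5). With $N$ heterogeneous cloudlets and any number of tenants, ratio $1+2\chi N\eta e^{1/\eta}$ is attainable, where $\chi$ accounts for idle fuel. This mechanism solves one-slot assignment problems exactly, so it need not run in polynomial time.

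## 2 Model and Problem Formulation

**System Settings.** We follow [1]. There are $T$ slots and $N$ cloudlets, all initially off. In slot $t$ the operator chooses an active set $S_t$ and an assignment $o_t$ that places every workload on an active cloudlet, with some resource level, within the capacities. It pays $\alpha_k$ whenever it starts cloudlet $k$, and $\varsigma$ per active cloudlet per slot. It also pays for fuel
$$p\Big[e_t(o_t)+\sum_{k\in S_t}\gamma_k-P_{EDR}(t)\Big]^+ ,$$
where $e_t$ is the power drawn by the load, $\gamma_k$ is idle power, and $P_{EDR}(t)$ is the power cap.

Each tenant has a private penalty in $[0,\infty]$ for each placement of her workloads in each slot. It covers delay, lost throughput, and any shortfall from her most valuable placement. The social cost is the sum of the operator's costs and the penalties. We consider only inputs whose offline optimum $\mathrm{OPT}$ is finite.

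**Mechanisms.** Tenants report their slot-$t$ penalties in slot $t$. A mechanism chooses $(S_t,o_t)$ from the reports so far. It may randomize and may know $T$. Charges may have either sign and may be computed after slot $T$. All rules are measurable and expected charges are finite. A tenant's cost is her true penalty plus her charge.

A mechanism is *$R$-competitive* if its expected social cost under truthful reports is at most $R\cdot\mathrm{OPT}$ on every input. It is *$\eta$-truthful* if, for any fixed reports of the others, no sequence of reports lowers a tenant's expected cost by more than $\eta\cdot\mathrm{OPT}$. Here $\mathrm{OPT}$ is evaluated at her true penalties and the others' reports.

We impose no participation or budget constraint, which strengthens the lower bounds. The mechanisms of Sec. 4 keep a truthful tenant's expected cost bounded over all inputs, so a fixed subsidy makes them individually rational in expectation.

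**The Basic System.** There is one tenant with one workload, a near cloudlet with start-up cost $1$, and a far cloudlet with start-up cost $0$. There is no maintenance or fuel cost. The tenant is *served* in slot $t$ if her workload runs on the near cloudlet. Otherwise she suffers a delay penalty $v_t\in[0,\infty)$. With $|v|=\sum_tv_t$, we have $\mathrm{OPT}=\min\{1,|v|\}$.

**Problem Formulation.** Let $R^*(\eta,T)$ be the infimum of the ratios of $\eta$-truthful mechanisms for the basic system. Two quantities will describe it. For $T\ge2$, put $L=\ln T$ and let $r=r(\eta,T)$ be the unique root in $(0,L)$ of
$$\eta r=1-e^{-\eta(L-r)},\tag{1}$$
with $r(0,T)=L/2$. Since $(1-1/e)\min\{1,y\}\le1-e^{-y}\le\min\{1,y\}$ for $y\ge0$,
$$(1-1/e)\min\{1/\eta,L/2\}\le r\le\min\{1/\eta,L/2\}.$$
Thus $r\to\infty$ exactly when $\eta\to0$ and $T\to\infty$. For $0<\eta\le1/(e-1)$, put
$$R_\infty(\eta)=1+\max_{0<s\le1}\frac{s\,\big(1-\eta\ln(e/s)\big)}{e^s-1-s}.\tag{2}$$
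Using $e^s-1-s\ge s^2/2$ in one direction and $s=e^{2-1/\eta}$ in the other gives $R_\infty(\eta)=(2+o(1))\eta e^{1/\eta-2}$ as $\eta\to0$.

## 3 Lower Bounds

### 3.1 The Ramp Construction

Fix an $\eta$-truthful, $R$-competitive mechanism for the basic system. On report $v$, let $z_t(v)$ be the probability of no service in slot $t$, and let $P(v)$ be the expected charge. Note that $z_t$ depends only on $v_1,\dots,v_t$.

Shift the charges so that $P(0)=0$. The type $v=0$ has $\mathrm{OPT}=0$ and may gain nothing by lying, so $P\ge0$. The least cost available to type $w$ is
$$G(w)=\inf_v\{P(v)+\langle w,z(v)\rangle\}.$$
This function is concave, and $0\le G(w)\le|w|$. Type $w$ can report $v$, and truth is nearly optimal for type $v$. Hence
$$G(w)\le G(v)+\langle w-v,z(v)\rangle+\eta\min\{1,|v|\}.\tag{3}$$

The *ramp* with real width $n\ge1$, end $\tau\in\{1,\dots,T\}$, and scale $x\in\mathbb R$ is
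$$v^{n,\tau,x}_t=\frac{e^x}{n}\Big(1-\frac1n\Big)^{\tau-t}\quad(t\le\tau),\qquad v^{n,\tau,x}_t=0\quad(t>\tau),$$
where $0^0=1$. Its total is at most $e^x$, and a ramp of width $1$ is a single spike. Define
$$\psi_n(x)=\frac{e^{-x}}T\sum_{\tau=1}^TG(v^{n,\tau,x}),\qquad Z_n(x)=\frac{e^{-x}}T\sum_{\tau=1}^T\langle v^{n,\tau,x},z(v^{n,\tau,x})\rangle .$$
Both lie in $[0,1]$, and $\psi_n$ is nonincreasing by the concavity of $G$.

Taking $w=0$ in (3) gives $Z_n\le\psi_n+\eta$. Taking $w=2v$ gives $2\psi_n(x+\ln2)\le\psi_n(x)+Z_n(x)+\eta$. Therefore
$$|Z_n(x)-\psi_n(x)|\le\eta+2\big(\psi_n(x)-\psi_n(x+1)\big).\tag{4}$$
Serving a spike costs $1$, and the expected penalty never exceeds $R$. So competitiveness gives
$$Z_1(x)\ge1-Re^x,\qquad Z_n(x)\le Re^{-x}.\tag{5}$$

The main lemma lets a ramp imitate one that is $m$ times wider.

**Lemma 1.** *Let $n\ge m>1$ and $c=1-1/m$. There is a random variable $\xi>0$ with $c\le(m-1)\mathbb E\xi\le1$ and $(m-1)\mathbb E\xi^2\le2/(m-1)$ such that, for all $x$,*
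$$\psi_{n/m}(x)\le\psi_n(x)+(m-1)\,\mathbb E\big[Z_n(x)-Z_n(x-\xi)\big]+\eta\min\{1,e^{-x}\}+\frac nT.\tag{6}$$

*Proof.* Put $q=1-1/n$, $q'=1-m/n$, and $\kappa=-\ln q$. Let $\Pr[I=i]=(m/n)(q')^{i-1}$ for $i\ge1$, and let $\xi=\kappa I$. The moment bounds follow from $\mathbb EI=n/m$, $\mathbb EI^2\le2(\mathbb EI)^2$, and $1\le n\kappa\le n/(n-1)\le1/c$.

Let $v=v^{n,\tau,x}$ and $w=v^{n/m,\tau,x}$. Let $v^{(i)}$ be $v$ with all entries after slot $\tau-i$ set to zero. We claim that
$$w-v=(m-1)\big(v-\mathbb E[q^{-I}v^{(I)}]\big).\tag{7}$$
A geometric sum gives $(m-1)\mathbb E[q^{-I};I\le j]=m(1-(q'/q)^j)$. In slot $\tau-j$, the right side of (7) is therefore $(m(q'/q)^j-1)v_{\tau-j}$, which equals the left side.

For $i<\tau$, the vector $v^{(i)}$ is the ramp $v^{n,\tau-i,x-i\kappa}$. Because the mechanism is online, $\langle v^{(i)},z(v)\rangle=\langle v^{(i)},z(v^{(i)})\rangle$. So the average over $\tau$ of $e^{-x}q^{-i}\langle v^{(i)},z(v)\rangle$ contains all but at most $i$ of the terms of $Z_n(x-i\kappa)$. It is thus at least $Z_n(x-i\kappa)-i/T$.

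Now substitute (7) into (3), divide by $e^x$, average over $\tau$, and use $(m-1)\mathbb EI\le n$. □

After smoothing, the middle term of (6) acts as a shift in $x$. For $W\ge1$, let $\Lambda(x)=W^{-1}[1-|x|/W]^+$, and let $\Psi_n=\Lambda*\psi_n$ be the convolution.

**Lemma 2.** *For all $n\ge1$, $|\Lambda*Z_n-\Psi_n|\le\eta+2/W$. For $n\ge m>1$ and $c=1-1/m$,*
$$\Psi_{n/m}(x)\le\Psi_n(x+c)+\eta\min\{1,e^{W-x}\}+\frac{2\eta}W+\frac3{cW^2}+\frac nT.\tag{8}$$

*Proof.* We have $\|\Lambda\|_1=1$, $\|\Lambda\|_\infty=1/W$, $\|\Lambda'\|_1=2/W$, and $\|\Lambda'\|_\infty=W^{-2}$. Since $\psi_n$ is nonincreasing with values in $[0,1]$, the derivative $\Psi_n'$ is nonpositive and $W^{-2}$-Lipschitz. Also $\int(\psi_n(x)-\psi_n(x+1))\,dx\le1$. By (4), the function $\Lambda*Z_n-\Psi_n$ is then bounded by $\eta+2/W$ and has Lipschitz constant at most $2\eta/W+2/W^2$.

Convolve (6) with $\Lambda$. The middle term becomes at most
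$$(m-1)\,\mathbb E\Big[\xi\Psi_n'(x)+\frac{\xi^2}{2W^2}+\xi\Big(\frac{2\eta}W+\frac2{W^2}\Big)\Big]\le c\Psi_n'(x)+\frac1{(m-1)W^2}+\frac{2\eta}W+\frac2{W^2}.$$
Finally, $\Psi_n(x)+c\Psi_n'(x)\le\Psi_n(x+c)+1/(2W^2)$ and $5/2+1/(m-1)\le3/c$. □

### 3.2 Lower Bound Analysis

**Theorem 1.** *As $r=r(\eta,T)\to\infty$, we have $\ln R^*(\eta,T)\ge(1-o(1))\,r$.*

*Proof.* Fix $\sigma\in(0,1)$ and put $W=r^{2/3}$. We show that $\ln R\le\sigma^2r-5W$ is impossible for large $r$.

Fix $m_2>1$ so close to $1$ that $\sigma\ln m_2\le1-1/m_2$. Put
$$m_1=\max\Big\{m_2,\frac1{1-\eta r}\Big\},\qquad c_i=1-\frac1{m_i},\qquad J_i=\Big\lfloor\frac{\sigma^2r}{c_i}\Big\rfloor .$$
Then $c_1\ge\max\{c_2,\eta r\}$ and $J_2\ln m_2\le\sigma r$. Moreover $J_1\ln m_1\le\sigma(L-r)$. If $m_1=m_2$, this follows from $r\le L-r$. Otherwise it follows from $c_1=\eta r$ and $\ln m_1=\eta(L-r)$, which is (1).

Start at $(n,x)=(1,\,3W-\sigma^2r)$. Take $J_1$ steps $(n,x)\mapsto(m_1n,x+c_1)$, and then $J_2$ steps $(n,x)\mapsto(m_2n,x+c_2)$. Throughout, $n\le T^\sigma$. After the first phase $x\ge3W-1$, and at the end $x\ge\sigma^2r+3W-2$.

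By (5), the first part of Lemma 2, and $\eta\le1/r$, the value $\Psi_n(x)$ is $1-o(1)$ at the start and $o(1)$ at the end.

Inequality (8) bounds the decrease of this value in each step. The terms $\eta\min\{1,e^{W-x}\}$ sum to at most $J_1\eta\le\sigma^2$ in the first phase and to $o(1)$ in the second. There are $O(r)$ steps and $T\ge e^{2r}$, so the other terms sum to
$$O(r)\cdot\Big(\frac1{rW}+\frac1{W^2}+T^{\sigma-1}\Big)=o(1).$$
Hence $1-o(1)\le\sigma^2+o(1)$, a contradiction. Let $\sigma\to1$. □

For unbounded horizons, Lemma 1 gives a bound with no loss at all.

**Theorem 2.** *For $0<\eta\le1/(e-1)$, we have $\sup_TR^*(\eta,T)\ge R_\infty(\eta)$.*

*Proof.* Suppose that ratio $R$ is attainable for every $T$. Fix $s\in(0,1]$ and $m\ge2$, and put
$$c=1-1/m,\qquad b=1-(R-1)\frac{e^{s/c}-1-s}{s}.$$
We show that $cb\le\eta\ln(e/s)$. Letting $m\to\infty$ and maximizing over $s$ then gives the theorem. We may assume $b\ge0$.

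Take a ramp $v$ with $n\ge m$ and $x\le\ln s$, so that $1-v_t\ge c$ for all $t$. Let $V_t=\sum_{i\le t}v_i$ and $A_t=\sum_{i\le t}v_i(1-z_i(v))$. Competitiveness on the input cut off after slot $t$ gives
$$(1-z_t(v))+V_t-A_t\le RV_t .$$
So $B_t=A_t+(R-1)(1+V_t)$ satisfies $B_t-B_{t-1}\le v_tB_t$. Hence $B_t\le B_{t-1}/(1-v_t)\le B_{t-1}e^{v_t/c}$, and $A_T\le(R-1)(e^{V_T/c}-1-V_T)$.

The function $(e^{V/c}-1-V)/V$ is increasing, and $V_T\le e^x\le s$. The average of $e^{-x}V_T=1-(1-1/n)^\tau$ over $\tau$ is at least $1-n/T$. Therefore
$$Z_n(x)\ge b-n/T\qquad(x\le\ln s).\tag{9}$$

For $X>0$,
$$\int_{\ln s}^X\big(Z_n(x)-Z_n(x-\xi)\big)dx=\int_{X-\xi}^XZ_n-\int_{\ln s-\xi}^{\ln s}Z_n\le\xi Re^{-X/2}+\frac{2\xi^2}X-\xi\Big(b-\frac nT\Big).$$
The first integral was bounded by (5) when $\xi\le X/2$ and by $Z_n\le1$ otherwise. The second was bounded by (9). Integrating (6) now gives
$$\int_{\ln s}^X(\psi_{n/m}-\psi_n)\le\eta\ln\frac es-cb+Re^{-X/2}+\frac4X+(X-\ln s+1)\frac nT .$$
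Average this over $n=m,m^2,\dots,m^J$. The left side telescopes and is at least $-(X-\ln s)/J$. Let $T\to\infty$, then $J\to\infty$, then $X\to\infty$. □

Numerically, $R_\infty(0.1)\approx597$ and $R_\infty(0.05)\approx6.6\times10^6$. Taking $s=1/2$ in (2) shows that ratio $2$ requires $\eta>0.41$.

## 4 Matching Mechanisms for the Basic System

### 4.1 Unbounded Horizons

Let $R=R_\infty(\eta)$ and $\phi(u)=(u-1)e^u+1$. For $u\in(0,1]$, define
$$g(u)=\min\{(R-1)\phi(u),\eta u\},\qquad F(u)=\int_0^u\frac{dg(y)}y=\frac{g(u)}u+\int_0^u\frac{g(y)}{y^2}\,dy.$$
The ratio $\phi(u)/u$ increases from $0$ to $1$. Taking $s=1$ in (2) gives $R-1\ge(1-\eta)/(e-2)\ge\eta$. So the two branches of $g$ cross at some $s\in(0,1]$. Since $\int_0^s\phi(y)y^{-2}dy=(e^s-1-s)/s$, equation (2) gives
$$F(1)=(R-1)\frac{e^s-1-s}s+\eta\ln\frac es\ge1 .$$
Thus $F$ is a distribution function on some interval $[0,u_1]$ with $u_1\le1$.

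**Algorithm 1 (random threshold).** Draw $\lambda$ from $F$. In the first slot in which the total reported penalty reaches $\lambda$, start the near cloudlet and charge $\lambda$. Serve in that slot and all later ones.

**Theorem 3.** *For $0<\eta\le1/(e-1)$, Algorithm 1 is $\eta$-truthful and $R_\infty(\eta)$-competitive. Hence $\sup_TR^*(\eta,T)=R_\infty(\eta)$.*

*Proof.* Let $V=|v|$. Given $\lambda$, every report costs the tenant at least $\min\{V,\lambda\}$. Truth costs $V$ if $V<\lambda$, and at most $2\lambda$ otherwise. Her expected gain is therefore at most
$$\mathbb E[\lambda;\lambda\le V]=g(\min\{V,u_1\})\le\eta\min\{1,V\}.$$

For $V\le u_1$, the expected social cost is at most $V+(1-V)F(V)+g(V)$. Here $g(V)\le(R-1)\phi(V)$, and so $F(V)\le(R-1)(e^V-1)$. Substituting gives the bound $RV$. For $V>u_1$, the cost is at most $1+g(u_1)\le Ru_1\le R\min\{1,V\}$. □

### 4.2 Finite Horizons

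With a finite horizon, the operator can lower a per-slot price gradually. Fix $m>1$, $\varepsilon\in(0,1/2]$, and $\rho\in(0,\varepsilon^2]$. Put
$$c=1-\frac1m,\quad\mu=m^{1/(m-1)}\in(1,e),\quad B=\frac1\rho+\frac1{\varepsilon^2},\quad h=\frac{L+mB}{m+1}.$$
Let $\omega(u)=[\min\{1,\varepsilon^2u,\varepsilon^2(B-u)\}]^+$. This function is $\varepsilon^2$-Lipschitz and has integral $1/\rho$. Let $U$ have density $\rho\omega$.

*Tariff* $y\in(0,\varepsilon]$ consists of a fee $\rho cy$ and a random per-slot price $\theta(y)=e^{m(U-h)}y^{1-m}$. For a bid $v>0$,
$$\theta(y)=v\,e^{m(U-u(v,y))},\qquad\text{where }u(v,y)=h+\frac{\ln v}m+c\ln y.\tag{10}$$

**Algorithm 2 (retroactive two-part tariff).**

1. Lay the bids end to end on $[0,V]$, where $V$ is their total. Let $v(a)$ be the bid whose segment contains $a$.
2. Maintain a counter $s$ and a current tariff $y$ by
$$s(0)=0,\qquad s'(a)=\varepsilon+\omega\big(u(v(a),y(a))\big),\qquad y(a)=\min\{\varepsilon,\mu s(a)\}.$$
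3. In a slot with $v_t>0$, draw $a$ uniformly from its segment and draw a fresh $U$. Serve if $v_t>\theta(y(a))$. Start the near cloudlet at the first service and leave it on.
4. At the end, put $\hat s=s(V)$ and $\hat y=\min\{\varepsilon,\hat s\}$. Charge $\rho c\hat y+\sum_t\mathbb E[\theta(\hat y);\text{slot }t\text{ is served}]$, with each expectation over that slot's draws. If $V=0$, charge nothing.

The counter is well defined. The $\omega$ term vanishes near $a=0$, and afterwards the right side is locally Lipschitz in $s$ on each segment. Clearly $\varepsilon a\le s(a)\le(1+\varepsilon)a$.

**Lemma 3.** *Algorithm 2 is $6\varepsilon^{1-m}e^h$-competitive and $\rho(D+C\sqrt\varepsilon)$-truthful, where $D=c-(\ln m)/m>0$ and $C$ depends only on $m$.*

*Proof.* *i) Competitive ratio.* We have $y(a)\le5V$ and $U\ge0$, so any service implies $V>e^{-h}/5$. For $V\le1$, the social cost is thus at most $(1+5e^h)V$.

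The expected penalty is $\int_0^V\Pr[v(a)\le\theta(y(a))]\,da$. For $a\ge1$ we have $y(a)=\varepsilon$, so only bids of size at most $e^{m(B-h)}\varepsilon^{1-m}$ contribute there. For $V>1$, the social cost is thus at most
$$2+Te^{m(B-h)}\varepsilon^{1-m}=2+\varepsilon^{1-m}e^h .$$

*ii) Splitting the gain.* For the true type $v\ne0$, let
$$K(y)=\rho cy+\sum_t\mathbb E\min\{v_t,\theta(y)\}.$$
A report with final tariff $y$ costs the tenant at least $K(y)$, and the zero report costs $V=K(0^+)$. From now on, $s(a)$, $y(a)$, and $\hat y$ refer to the truthful run. The gain is at most $\Gamma_1+\Gamma_2$, where $\Gamma_1$ is the truthful cost minus $K(\hat y)$, and $\Gamma_2=K(\hat y)-\inf_{(0,\varepsilon]}K$. The type $v=0$ gains nothing, since charges are nonnegative.

*iii) Bounding $\Gamma_1$.* Put $d=\ln(y(a)/\hat y)$. A slot contributes $|v_t-\theta(\hat y)|$ to $\Gamma_1$ when $U$ lies between $u(v_t,y(a))$ and $u(v_t,\hat y)$, and nothing otherwise. On this interval,
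$$\omega\le\omega(u(v_t,y(a)))+\varepsilon^2|d|\le s'(a)(1+\varepsilon|d|).$$
By (10) and the change of variable from $a$ to $s$,
$$\Gamma_1\le\rho\int_0^{\hat s}\beta(d)(1+\varepsilon|d|)\,ds,\qquad\beta(d)=\int_0^{cd}(e^{mw}-1)\,dw=\frac{e^{(m-1)d}-1}m-cd .$$
If $s>\hat y$, then $d=0$. If $s\le\hat y$, then $d$ lies between $0$ and $\ln(\mu s/\hat y)$. The function $\beta$ grows as its argument moves away from $0$, and
$$\int_0^1\beta(\ln(\mu w))\,dw=c(1-\ln\mu)=D.$$
Hence $\Gamma_1\le\rho\hat y\,(D+O_m(\varepsilon))$. Note also that $\hat y\le(1+\varepsilon)\min\{1,V\}$.

*iv) Bounding $\Gamma_2$.* The function $K(y)-\rho cy$ is nonincreasing. If $V\ge1$, then $\hat y=\varepsilon$, and so $\Gamma_2\le\rho\varepsilon$.

Suppose $V<1$. Differentiating $K$ and using (10),
$$yK'(y)=\rho c\,(y-M(y)),\qquad M(y)=\int_0^V\mathbb E\,\omega\big(u(v(a),y)-\zeta/m\big)\,da\le V,$$
where $\zeta$ is a standard exponential variable. The description of $d$ in (iii) gives
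$$\int_0^V|d|\,da\le\frac{\hat y}\varepsilon\int_0^1|\ln(\mu w)|\,dw\le\frac{3V}\varepsilon .$$
Compare $M(y)$ with $\hat s=\int_0^Vs'(a)\,da$. For $y\in[\varepsilon\hat y,\hat y/\varepsilon]$, the Lipschitz bound on $\omega$ yields
$$|M(y)-\hat s|\le\varepsilon V+\varepsilon^2\int_0^V\big(1+\ln(1/\varepsilon)+|d|\big)\,da\le5\varepsilon V .$$
The point $\hat y$ minimizes $y-\hat s\ln y$ on $(0,\varepsilon]$. Integrating $K'$ therefore gives $K(\hat y)-K(y)\le5\rho\varepsilon V\ln(1/\varepsilon)$ for every tariff $y$ in this range.

A tariff $y<\varepsilon\hat y$ has $K(y)\ge K(\varepsilon\hat y)-\rho\varepsilon\hat y$. If a tariff exceeds $\hat y/\varepsilon$, then $\hat y=\hat s\ge\varepsilon V$. In that case $\hat y/\varepsilon\ge V\ge M$, so $K$ is nondecreasing beyond $\hat y/\varepsilon$.

Thus $\Gamma_2=O(\rho\varepsilon\ln(1/\varepsilon))\min\{1,V\}$ in all cases. Adding the bound on $\Gamma_1$ proves the lemma. □

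**Theorem 4.** *As $r=r(\eta,T)\to\infty$, we have $\ln R^*(\eta,T)=(1+o(1))\,r$.*

*Proof.* Theorem 1 gives the lower bound. For the upper bound, it suffices to treat sequences along which $\eta r$ converges to some $c\in[0,1]$.

If $c=0$, then (1) gives $r=(1-o(1))L/2$. Post the price $T^{-1/2}$ in every slot, and keep the near cloudlet on from the first sale. This is exactly truthful. It starts the cloudlet only if $|v|\ge T^{-1/2}$, and it leaves a penalty of at most $\min\{|v|,\sqrt T\}$. Its ratio is at most $1+\sqrt T$.

If $c=1$, Theorem 3 gives $\ln R^*\le(1+o(1))/\eta=(1+o(1))r$.

If $0<c<1$, take $m=1/(1-c)$, so that $\eta L\to c+\ln m$ by (1). Fix $\varepsilon$ and put $\rho=\eta/(D+C\sqrt\varepsilon)$, which is eventually at most $\varepsilon^2$. By Lemma 3,
$$\limsup\eta\ln R^*\le\frac{c+\ln m+mD+mC\sqrt\varepsilon}{m+1}\le c+C\sqrt\varepsilon,$$
because $mD=mc-\ln m$. Let $\varepsilon\to0$. □

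For $\eta=1/\ln T$, equation (1) reads $c=1-e^{c-1}$ with $c=r/L$, so $c=0.4328\ldots$. Here the guarantees for the posted price and for Algorithm 1 are only $T^{1/2+o(1)}$ and $T^{1-o(1)}$.

## 5 General Cloudlet Systems

### 5.1 Online Mechanism Design

Assume $\varsigma>0$ and put $\chi=1+p\max_k\gamma_k/\varsigma$. If $p\max_k\gamma_k=0$, we also allow $\varsigma=0$ and put $\chi=1$.

Order the cloudlets so that $\alpha_1\le\dots\le\alpha_N$. *Level* $\ell$ means that the first $\ell$ cloudlets are on. Let $A(\ell)=\sum_{k\le\ell}\alpha_k$. A schedule $X\in\{0,\dots,N\}^T$, with $X_0=0$, has start-up and maintenance cost
$$\mathcal C(X)=\sum_t\big([A(X_t)-A(X_{t-1})]^++\varsigma X_t\big).$$
Let $Q(X)=\min_{X'\ge X}\mathcal C(X')$.

Call $p[e_t(o_t)-P_{EDR}(t)]^+$ the *load fuel*. Let $f_t(\ell)$ be the least sum of reported penalties and load fuel over assignments to the first $\ell$ cloudlets, or $\infty$ if there is none. It is nonincreasing in $\ell$.

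**Algorithm 3 (randomly discounted switching cost).**

1. Draw $\lambda$ with density $\eta/\lambda$ on $[e^{-1/\eta}/N,\,1/N]$.
2. In slot $t$, let $X^t$ be the least minimizer of $\Phi_t(X)=\lambda\mathcal C(X)+\sum_{i\le t}f_i(X_i)$. Put $\ell_t=X^t_t$ and use an assignment that attains $f_t(\ell_t)$.
3. Keep cloudlet $k$ on whenever $k\le\ell_t$, and for $\lfloor\alpha_k/\varsigma\rfloor$ slots afterwards (forever if $\varsigma=0$).
4. At the end, charge each tenant $\lambda Q(\ell)$, where $\ell=(\ell_1,\dots,\ell_T)$, plus the total load fuel, plus the other tenants' reported penalties.

The function $\mathcal C$ is submodular, because $A$ is nondecreasing and $[\cdot]^+$ is convex. So $\Phi_t$ is submodular, and its least minimizer exists.

### 5.2 Performance Analysis

**Theorem 5.** *For every $\eta>0$ and every system as in Sec. 5.1, Algorithm 3 is $\eta$-truthful and $(1+2\chi N\eta e^{1/\eta})$-competitive.*

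*Proof.* Write $H(\lambda)=\min\Phi_T$ and $\mathcal C_\lambda=\mathcal C(X^T)$.

*i) Comparison with the optimum.* Take an optimal solution, and let $X_t$ be its highest active index in slot $t$, or $0$ if no cloudlet is active. Whenever $X_t>X_{t-1}$, the solution pays $\alpha_{X_t}\ge A(X_t)/N$. Its maintenance cost in slot $t$ is at least $\varsigma X_t/N$, and its other costs are at least $f_t(X_t)$. So $H(1/N)\le\mathrm{OPT}$.

The function $H$ is nonnegative, nondecreasing, and piecewise linear, with slope $\mathcal C_\lambda$. Hence
$$\int_0^{1/N}\mathcal C_\lambda\,d\lambda\le H(1/N)\le\mathrm{OPT}.\tag{11}$$

*ii) Comparison with the final minimizer.* Submodularity and the monotonicity of $f_t$ give
$$\Phi_{t-1}(X^{t-1}\wedge X^t)+\Phi_t(X^{t-1}\vee X^t)\le\Phi_{t-1}(X^{t-1})+\Phi_t(X^t).$$
So $X^{t-1}\wedge X^t$ minimizes $\Phi_{t-1}$, which implies $X^{t-1}\le X^t$. Therefore $\ell\le X^T$. Also $\min\Phi_t\ge\min\Phi_{t-1}+f_t(\ell_t)$. It follows that
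$$Q(\ell)\le\mathcal C_\lambda,\qquad\sum_tf_t(\ell_t)\le H(\lambda).\tag{12}$$

*iii) Incentives.* Fix a tenant and the others' reports, and let $f_t$ and $H$ refer to her true penalties. Suppose a report of hers produces levels $\ell'$, and let $X'\ge\ell'$ attain $Q(\ell')$. Her cost is at least $\lambda\mathcal C(X')+\sum_tf_t(X'_t)\ge H(\lambda)$.

By (12), truth costs her at most $H(\lambda)+\lambda\mathcal C_\lambda$. By (11), her expected gain is at most $\mathbb E[\lambda\mathcal C_\lambda]\le\eta\,\mathrm{OPT}$.

*iv) Social cost.* Consider a cloudlet $k$ that is needed in some slot, meaning $k\le\ell_t$. Any schedule above $\ell$ pays $\alpha_k$ for its first start and $\varsigma$ per needed slot. It also pays at least $\min\{\alpha_k,\varsigma j\}$ for each gap of $j$ slots between needed slots.

Step 3 pays at most twice as much for each gap, and at most $2\alpha_k$ for the first start and the final idle period together. So its start-up and maintenance cost is at most $2Q(\ell)$. Fuel beyond the load fuel costs at most $\chi-1$ times the maintenance.

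By (12), the social cost is at most $H(\lambda)+2\chi\mathcal C_\lambda$. The density of $\lambda$ is at most $N\eta e^{1/\eta}$, so (11) completes the proof. □

The basic system has $N=2$ and $\chi=1$. So over all systems and horizons with at most a fixed number $N\ge2$ of cloudlets and bounded $\chi$, the optimal worst-case ratio is $\Theta(\eta e^{1/\eta})$ as $\eta\to0$.

## 6 Related Work

Karlin et al. [2] give the optimal randomized algorithm for ski rental. Algorithm 1 follows its exponential threshold density for small thresholds and then switches to a log-uniform one. Lin et al. [4] and Albers and Quedenfeld [5] switch servers by following offline solutions of the input seen so far. These works assume truthful input. Cohen et al. [3] obtain posted prices for metrical task systems with a ratio linear in the number of states, where each task belongs to a different agent.

Several papers show that online decisions conflict with truthfulness. Babaioff et al. [6] prove lower bounds for auctions with online supply. Devanur et al. [7] rule out any finite welfare ratio for deterministic, truthful, individually rational mechanisms with two unit-demand bidders and online supply. Amin et al. [8] and Huh and Kandasamy [9] give regret lower bounds for learning posted prices against a patient buyer. Braverman et al. [10] bound the revenue obtainable from a buyer with adversarial values and limited liability. Their proof has spike types imitate a spread-out type, and it is the closest precedent we know for Sec. 3. Balseiro et al. [11] quantify the revenue gained by relaxing incentive constraints in a static sale.

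Our results differ from these in three ways. First, the obstacle is the switching cost alone, with no competing bidder and no revenue objective. Second, the lower bounds survive randomization, delayed payments, and approximate truthfulness. Third, they are matched by mechanisms across the range of $\eta$ and $T$. We know of no earlier lower bound for the basic system beyond $e/(e-1)$.

We use several standard tools. Inequality (3) is an approximate form of the subgradient condition of Rochet [12]. Section 5 combines monotone submodular minimizers [13], the be-the-leader inequality [14], Groves payments [15], and a random price scale in the spirit of [16]. Elmachtoub and Levi [17] study related online selection problems with rejection penalties and a shared production cost.

## 7 Conclusion

When the same tenant bids in every slot, a single start-up cost already rules out mechanisms that are both truthful and constant-competitive in social cost. Keeping a large ratio $R$ for all horizons means tolerating a gain from lying of about $\mathrm{OPT}/\ln R$. Equation (1) says how much a finite horizon helps.

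The lower bounds use penalties of widely varying size and allow no additive constant in the ratio. They do not settle the welfare ratio of [1]. For general systems, the right dependence on $N$ and $\chi$ remains open, as does a guarantee measured against each tenant's own stake instead of the total social cost.
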